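# MCGrad on a Tree Budget: Sharp Rates for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the recursive rounds of MCGrad, the multicalibration algorithm of Tax et al., can achieve when each round has only $M$ weak learners. We use the fixed-step greedy model of their convergence analysis, with learning rate $\eta\in(0,1]$, and assume that the Bayes logit is a combination of weak learners of bounded $\ell_1$ norm. Let $q=4/(6-\eta)$. If the logits are clipped between rounds, then the excess log loss and the squared multicalibration error after $T$ rounds are $O(M^{-1+q^T})$. Our main result is that this exponent is optimal for every $T$ and $\eta$. In the worst case, $(1+o(1))\ln\ln M/\ln(1/q)$ rounds are necessary and sufficient to reach excess loss $O(1/M)$. Without clipping, no fixed number of rounds improves on the loss exponent of one round, despite MCGrad's logit rescaling. The lower bounds use $[-1,1]$-valued weak learners and a chosen tie-breaking.

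## 1 Introduction

Calibration asks that, among the cases where a model predicts $p$, a fraction $p$ be positive. Multicalibration asks for this within each of many overlapping groups [2]. MCGrad [1] pursues it by running a gradient boosting machine (GBM) several times. Each round receives the previous round's prediction as an extra feature and ends by rescaling the logits.

The existing theory treats a round as an almost exact optimization [1, 3]. In practice a round is short: the default in [1] is 94 trees. Tax et al. bound the optimization error of a round with $M$ trees by $\mathrm{Dist}_t^2/(2M)$. However, $\mathrm{Dist}_t$ measures a level set of the loss, and they do not bound it in terms of the target. This leaves open what $T$ short rounds guarantee, and how many rounds a given budget should be split into.

We answer both questions in their model of a GBM, for Bayes logits of bounded $\ell_1$ norm. **First**, the score feature accelerates boosting. With clipping, each round multiplies the gap between the convergence exponent and its optimal value $1$ by a constant $q<1$ (Section 3.1). **Second**, the factor $q$ is exact. We construct a distribution and a family of real-valued weak learners on which all $T$ rounds are simultaneously as slow as this bound allows (Section 3.2). **Third**, the acceleration needs the clipping, and rescaling does not replace it (Section 3.3). All proofs are in the appendices.

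## 2 Background on Multicalibration and Boosting

Let $(X,Y)$ have finite support, with $Y\in\{0,1\}$, and let $\mu$ be the sigmoid. A logit $F$ defines the predictor $f=\mu(F)$. The Bayes logit $F^*$ is given by $\mathbb P(Y=1\mid X)=\mu(F^*(X))$. With $\mathcal L$ the log loss, write

$$\mathcal E(F)=\mathbb E[\mathcal L(F(X),Y)-\mathcal L(F^*(X),Y)],\qquad \langle\phi\rangle_F=\mathbb E[\phi(X)(Y-\mu(F(X)))].$$

We call $\mathcal E(F)$ the *excess loss* and $\langle\phi\rangle_F$ the *correlation* of $\phi$. Pinsker's inequality gives $\mathcal E(F)\ge2\,\mathbb E[(\mu(F)-\mu(F^*))^2]$.

**Multicalibration.** For a group indicator $h$ and an interval indicator $g$, let $\Delta_{h,g}(f)=|\langle h\cdot g(f)\rangle_F|$. Following [1], $f$ is *$\alpha$-multicalibrated* for a family of groups if

$$\Delta_{h,g}(f)\le\alpha\sqrt{\mathbb E[h(X)f(X)(1-f(X))]}$$

for every $h$ in the family and every $g$. If the whole population is one of the groups, this forces $\alpha\ge2\Delta_{1,g}(f)$.

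**Weak learners.** Let $\mathcal H$ be a finite family of functions with values in $[-1,1]$. A weak learner is a member of $\mathcal H$ times the indicator of a score interval. A *$B$-instance* consists of a distribution, a base logit $F_0$ and a family $\mathcal H$ such that

$$1\in\mathcal H,\qquad F^*=\sum_{h\in\mathcal H}w_hh,\qquad\sum_h|w_h|\le B.$$

## 3 MCGrad with $M$ Weak Learners per Round

We study the following problem.

- **Given** a $B$-instance, $T$ rounds and $M$ boosting steps per round;
- **Bound** the excess loss and the multicalibration error of the output.

Algorithm 1 is MCGrad with the greedy GBM of [1, Appendix B], whose step size corresponds to $\eta=1$. We add an optional clipping level $R$; the choice $R=\infty$ gives the original update. Expectations are exact, and there is no early stopping.

> **Algorithm 1.** Let $\rho=4\eta$, where $\eta\in(0,1]$. For $t=1,\dots,T$:
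>
> 1. Set $G\leftarrow F_{t-1}$.
> 2. Repeat $M$ times: among $\phi=h\cdot\mathbb 1[F_{t-1}\in I]$, with $h\in\mathcal H$ and $I$ an interval, choose a maximizer of $|\langle\phi\rangle_G|$, and set $G\leftarrow G+\rho\langle\phi\rangle_G\,\phi$.
> 3. Choose $\theta_t\in\arg\min_\theta\mathcal E(\theta G)$.
> 4. Let $F_t$ be $\theta_tG$ clipped to $[-R,R]$.

A *run* is an execution with some resolution of ties. Throughout,

$$\kappa=1-\frac\eta2,\qquad q=\frac2{2+\kappa}=\frac4{6-\eta}\in\Big(\frac23,\frac45\Big].$$

The log loss is $1/4$-smooth, so any $\phi$ with $|\phi|\le1$ and $c=\langle\phi\rangle_G$ satisfies

$$\mathcal E(G+\rho c\phi)\le\mathcal E(G)-\kappa\rho c^2.\tag{1}$$

Rescaling never increases $\mathcal E$. Neither does clipping when $|F^*|\le R$.

### 3.1 Accelerating Boosting with $T$ Rounds

Greedy boosting slows down because the $\ell_1$ norm of its ensemble grows. The score feature removes this growth. If $|F_{t-1}|\le R$, then

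$$F_{t-1}=\int_0^R\big(\mathbb 1[F_{t-1}>u]-\mathbb 1[F_{t-1}<-u]\big)\,du.\tag{2}$$

So the whole history has norm at most $2R$ over the weak learners of round $t$, however many steps produced it.

**Theorem 3.1.** *Consider a $B$-instance with $|F_0|,|F^*|\le R<\infty$. Let $M\ge2$ and $\beta=B+2R$. Every run with clipping level $R$ satisfies*

$$\mathcal E(F_T)\le\frac{\beta^2}{5\eta}\,M^{-1+q^T}.$$

*If $T\ge2T_0$, where $T_0=\lceil\ln\log_2(2M)/\ln(1/q)\rceil$, then also $\mathcal E(F_T)\le3\beta^2/(\eta MT)$. For every $T$ and every family of groups, $f_T$ is $\alpha$-multicalibrated with $\alpha^2=2e^R\mathcal E(F_T)$.*

| $\eta$ | $T=1$ | $T=2$ | $T=3$ | $T=5$ | $T=10$ |
|---|---|---|---|---|---|
| 1 | 0.200 | 0.360 | 0.488 | 0.672 | 0.893 |
| 0.03 | 0.330 | 0.551 | 0.699 | 0.865 | 0.982 |

*Table 1: The exponent $1-q^T$.*

The order $1/(MT)$ is the best that any predictor built from $MT$ members of $\mathcal H$ can guarantee (Appendix A).

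### 3.2 A Matching Lower Bound for Every $T$

Theorem 3.1 iterates a one-round estimate, and one might expect the iteration to be wasteful. Every learner that could slow down a late round is already in $\mathcal H$ during the early rounds. Moreover, each new score feature exposes the errors that the previous round left behind. Nevertheless, the exponent is exact.

**Theorem 3.2.** *Fix $\eta\in(0,1]$ and $\tilde q\in(2/3,q)$. There are $B$ and $M_0$ such that the following holds. Let $M\ge M_0$, let $T\ge1$ satisfy $M^{\tilde q^T}\ge(\ln M)^{60}$, and let $R\in[\ln2,\infty]$. Then there are a $B$-instance with $F_0=0$ and $|F^*|\le\ln2$, a run of Algorithm 1, and an interval indicator $g$ with*

$$\tfrac12\,\mathcal E(F_T)\ \ge\ \Delta_{1,g}(f_T)^2\ \ge\ \frac{M^{-1+\tilde q^T}}{(\ln M)^{60}}.$$

Since $\tilde q$ can be arbitrarily close to $q$, the exponent in Theorem 3.1 cannot be raised, whatever dependence on $B$, $R$ and $T$ is allowed in the constant. The same holds for the exponent $(1-q^T)/2$ of $\alpha$, even when the only group is the whole population.

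The construction stores the error for all later rounds on points whose score stays at zero. In each round, a chain of overshooting points cancels the stored residual, which hides it from $F^*$ and from the learners of later rounds. In the next round, the score feature lets the algorithm repair the overshoot. The repair removes the cancellation and starts a new slow trajectory on a smaller scale.

Because $B$ does not depend on $T$, we obtain a sharp threshold for the number of rounds.

**Corollary 3.3.** *Fix $\eta$. In the setting of Theorem 3.1, $T_0=(1+o(1))\ln\ln M/\ln(1/q)$ rounds give $\mathcal E(F_{T_0})=O(\beta^2/(\eta M))$. Conversely, for every $\varepsilon\in(0,1)$ there is a $B$ with the following property. For all large $M$, all $R\ge\ln2$ and all $1\le T\le(1-\varepsilon)\ln\ln M/\ln(1/q)$, some $B$-instance with $F_0=0$ and $|F^*|\le\ln2$ has a run with*

$$\mathcal E(F_T)\ge M^{-1}\exp\big((\ln M)^{\varepsilon/3}\big).$$

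### 3.3 Rescaling without Clipping

Without clipping, the first round can push a small set of points so far from their target that later rounds cannot bring them back.

**Theorem 3.4.** *Fix $\eta\in(0,1]$ and $\tilde q\in(2/3,q)$, and let $R=\infty$. There are $B$ and $M_0$ such that, for $M\ge M_0$ and $1\le T\le M^{1/14}$, some $B$-instance with $F_0=0$ and $|F^*|\le\ln2$ has a run with*

$$\mathcal E(F_T)\ge\frac{M^{-1+\tilde q}}{T(\ln M)^{16}}.$$

The first round alone gives $O(M^{-1+q})$, with or without clipping (Lemma A.1). So the worst-case loss exponent of the unclipped algorithm is $1-q$ for every fixed $T$.

## 4 Learnings from the Worst Case

These conclusions concern Algorithm 1 on $B$-instances.

**Learning 1. Rounds help even when they add no expressive power.** Here a single round with unlimited steps could already fit $F^*$. The gain from recursion is computational.

**Learning 2. A doubly logarithmic number of rounds is enough.** With clipping, a budget of $N$ steps split into $O(\ln\ln N)$ rounds attains the optimal order $1/N$. No bounded number of rounds does.

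**Learning 3. The speed-up does not come from rescaling.** Theorem 3.1 remains true with $\theta_t=1$, while Theorem 3.4 holds with the optimal $\theta_t$.

## 5 Related Work

**Multicalibration by boosting** goes back to Hébert-Johnson et al. [2] and was connected to regression by Globus-Harris et al. [6]. Jin et al. [5] use one tree ensemble under a loss saturation condition. The closest work to ours is that of Haimovich et al. [3]. They prove an $O(1/\sqrt T)$ rate for the best of $T$ rounds, up to a floor set by the error of the inner GBM. Globus-Harris and Livni Navon [4] analyze clipped, feature-augmented boosting with a squared-loss oracle. These analyses need no assumption on $F^*$, but they take the oracle's accuracy as given. Collina et al. [7] prove lower bounds on samples, whereas ours concern boosting steps.

**Convergence of boosting.** Zhang and Yu [10] gave early quantitative rates for general losses. The potential in Lemma A.1 is due to DeVore and Temlyakov [8] for squared loss and to Mukherjee, Rudin and Schapire [9] for AdaBoost, where it gives the exponent $1/5$. What we add is the reset (2) and its iteration over rounds. Rescaling after *every* step is known to give the order $1/N$ after $N$ steps, exactly or up to a logarithm [9, 11].

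**Lower bounds for greedy algorithms.** We borrow the strategy of prescribing a trajectory and reading the dictionary off its increments from Livshitz and Temlyakov [12] and Klusowski and Siegel [13]. They treat matching pursuit with a fixed dictionary. Here the dictionary changes with the algorithm's own output, so only part of the trajectory is prescribed.

## 6 Conclusion & Limitations

For Bayes logits of bounded $\ell_1$ norm, $T$ rounds of Algorithm 1 have worst-case loss exponent $1-q^T$ with clipping and $1-q$ without it.

**Limitations.** First, we analyze fixed gradient steps, as in [1], and not LightGBM's Newton steps. Second, the lower bounds use a designed family of real-valued learners and a chosen tie-breaking, and $B$ depends on $\tilde q$. We do not prove them for binary learners or for the family of all shallow trees. Third, we do not address sampling error, or targets outside the span of $\mathcal H$.

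## A Convergence Analysis

**Lemma A.1.** *On a $B$-instance, suppose $|F_{t-1}|\le R_0$. Let $\beta=B+2R_0$ and $a_0=\mathcal E(F_{t-1})$. After the $M$ steps of round $t$,*

$$\mathcal E(G)\le a_0\big(1+(2+\kappa)\rho Ma_0/\beta^2\big)^{-(1-q)}.$$

*Proof.* Let $G_k$ be the logit after $k$ steps, $a_k=\mathcal E(G_k)$, and $c_k$ the largest absolute correlation at $G_k$. Put $\beta_k=\beta+\rho\sum_{j<k}c_j$. We may assume $a_M>0$. By convexity and (2),

$$a_k\le\langle F^*\rangle_{G_k}-\langle F_{t-1}\rangle_{G_k}-\langle G_k-F_{t-1}\rangle_{G_k}\le c_k\beta_k.$$

With $x=\rho c_k/\beta_k$, inequality (1) gives $a_{k+1}\le a_k(1-\kappa x)$, while $\beta_{k+1}=\beta_k(1+x)$. Since $(1-\kappa x)(1+x)^\kappa\le1$, the product $a_k\beta_k^\kappa$ is nonincreasing.

Write $e_k=a_k/a_0$. Then $c_k\ge a_k/\beta_k\ge a_0e_k^{1+1/\kappa}/\beta$, so (1) gives

$$e_{k+1}\le e_k(1-\lambda e_k^p),\qquad p=1+2/\kappa,\quad\lambda=\kappa\rho a_0/\beta^2.$$

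Hence $e_{k+1}^{-p}\ge e_k^{-p}+p\lambda$. Sum over $k$ and use $1/p=1-q$. ∎

**Proof of Theorem 3.1.** Let $x_t=(2+\kappa)\rho M\mathcal E(F_t)/\beta^2$, and note that $10\eta\le(2+\kappa)\rho\le10$. Smoothness gives $\mathcal E(F_0)\le R^2/2$, so $x_0\le2M$. By Lemma A.1,

$$x_t\le x_{t-1}(1+x_{t-1})^{-(1-q)}\le x_{t-1}^q.$$

Thus $x_T\le(2M)^{q^T}\le2M^{q^T}$, which is the first bound. Also $x_{T_0}\le2$. When $0<x_t\le x_{t-1}\le2$,

$$\frac1{x_t}\ge\frac1{x_{t-1}}+\frac{1-q}{1+x_{t-1}}\ge\frac1{x_{t-1}}+\frac1{15}.$$

So $x_T\le30/T$ for $T\ge2T_0$, which is the second bound.

Finally, $f=f_T$ satisfies $f(1-f)\ge e^{-R}/4$. By the Cauchy–Schwarz and Pinsker inequalities,

$$\Delta_{h,g}(f)^2\le\mathbb E[hf(1-f)]\;\mathbb E\Big[\frac{(\mu(F^*)-f)^2}{f(1-f)}\Big]\le\mathbb E[hf(1-f)]\cdot2e^R\mathcal E(F_T).\qquad∎$$

**The order $1/N$ is optimal.** This is a standard example. Let $X$ be uniform on $\{\pm1\}^{2N}$, let $\mathcal H$ consist of $1$ and the coordinates, and let $F^*$ be the mean of the coordinates. Given any $N$ coordinates, $F^*$ has conditional variance $1/(4N)$. Since $\mu'>1/6$ on $[-1,1]$, every function of those coordinates has excess loss at least $1/(72N)$.

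## B Lower Bound Analysis

Define $\gamma\in(\kappa,1)$ by $\tilde q=2/(2+\gamma)$. Put $L=\ln M$, $v=\ln2$ and $\psi=\mu-\frac12$, so that $\mu(v)=2/3$.

Implied constants depend only on $\eta$ and $\tilde q$. We use one large constant $\Lambda$. In any bound that displays $\Lambda$, the implied constant is independent of $\Lambda$. We choose $M$ last, so $o(1)$ terms can be absorbed into $O(1/\Lambda)$.

A *site* $\omega$ is a pair of points $(\omega,+)$ and $(\omega,-)$ that share its mass equally. A function has *value* $z$ on the site if it equals $\pm z$ at $(\omega,\pm)$. The site is *biased* if $F^*$ has value $v$ there, and *neutral* if $F^*=0$ there. Its *residual* at value $z$ is $2/3-\mu(z)$ or $1/2-\mu(z)$, respectively.

### B.1 The Path of One Round

Let $\tau_i=4^{i/\gamma}$ for $i\ge0$, and $\tau_{-1}=0$. Take parameters $n,U,m,w$ with

$$2\le\tau_n\le U\le\min\{16L^3\tau_n,\sqrt M\},\qquad0\le w\le1,\qquad mw\min\{1,wU\}\le L^{-7}U^{-1-\gamma}.\tag{3}$$

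A *block* consists of the following sites, each with a mass $m_\omega$ and a value $z_\omega(u)$ at time $u\in[-1,U]$. Write $u_+=\max\{u,0\}$ and $\bar u=\max\{u,1\}$.

| Site | Type | Mass | Value at time $u$ |
|---|---|---|---|
| starter | biased | $L$ | $v\min\{(u+1)/3,1\}$ |
| chain $i$, $0\le i\le n$ | biased | $3L^{-7}4^{-i}$ | see below |
| reserve | biased | $L^{-7}4^{-n}$ | $0$ |
| relay $j$, $0\le j\le\lceil L/\delta\rceil$ | neutral | $\delta e^{-\gamma\delta j}$ | $D\chi(u_+e^{-\delta j})$ |
| passenger | neutral | $m$ | $wu_+$ |

The constants $D\ge1$, $\delta>0$ and the function $\chi$ are chosen in Lemma B.1. On chain site $i$, the probability $\mu(z)$ equals $1/2$ until time $\tau_{i-1}$ and rises linearly to $13/18$ at time $\tau_i$. If $i<n$, it then falls linearly to $2/3$ at time $\tau_{i+1}$. Afterwards it is constant.

Let $r_\omega(u)$ be the residual at time $u$, and use right derivatives. Define

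$$\Gamma(u,u')=\sum_\omega m_\omega r_\omega(u)z_\omega'(u'),\qquad S(u)=\sum_{\omega\text{ biased}}m_\omega r_\omega(u),\qquad P(u)=\frac{Lv}3\,r_{\rm starter}(u).$$

**Lemma B.1.** *One can choose $D,\delta,\chi$, a constant $\lambda_1\in(1,1/\kappa)$, and a function $\pi\ge P$ independent of $n,U,m,w$, such that the following hold uniformly for $u,u'\in[-1,U]$.*

*(a) $\pi(u)$ is $\Omega(\bar u^{-1-\gamma})$ and $O(L\bar u^{-1-\gamma})$. For $u\le1$, $\pi(u)=(1+o(1))P(u)$.*

*(b) $|\Gamma(u,u')|\le(\lambda_1+o(1))\pi(u)$.*

*(c) If $|u-u'|\le L^{-2}$, then $\Gamma(u,u')$ and $\pi(u')$ both equal $(1+o(1))\pi(u)$.*

*(d) $\frac v3|S(u)|\le(1+o(1))\pi(u)$. The mass-weighted mean of $z'_\omega(u)$ over the biased sites has absolute value at most $\frac v3+o(1)$.*

*(e) $\sum_\omega|z_\omega'(u)|=O(1)$, and the mass-weighted excess loss at time $u$ is $O(L\bar u^{-\gamma})$.*

*Proof.* **Relay.** Choose $x_*<1$ with $\gamma x_*^{1+\gamma}>\kappa$. Let $\chi(x)$ be $x$ times a smooth nonincreasing cutoff that equals $1$ on $[0,x_*]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$. Then $0\le\chi(x)\le x$ and $\chi'\le1$. Set

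$$K(y)=-\int_0^1\chi'(yx)x^\gamma\,dx\ \ge\ -\frac1{1+\gamma}.$$

For $y>0$, integration by parts gives

$$K(y)=-\frac{\chi(y)}y+\frac\gamma y\int_0^1\chi(yx)x^{\gamma-1}dx\le\frac\gamma{1+\gamma},\qquad K(1)\ge\frac{\gamma x_*^{1+\gamma}}{1+\gamma}.$$

Therefore $\sup_y|K(y)|<K(1)/\kappa$.

Let $\Gamma_0$ be the relay's contribution to $\Gamma$. It is $O(1)$ everywhere and vanishes for $u'<0$. For $u\ge1$ and $u'\ge0$, put $x_j=ue^{-\delta j}$ and $y=u'/u$. Then

$$\Gamma_0(u,u')=\frac D2u^{-1-\gamma}\Big(-\sum_j\delta\,x_j^{1+\gamma}\,2\psi(D\chi(x_j))\,\chi'(yx_j)\Big).$$

The bracket is a Riemann sum in $\ln x$ with mesh $\delta$. It covers $(0,1]$ except for a range $x\le M^{-1/2}$, which contributes $o(1)$. For fixed $D$, the summand has total variation bounded uniformly in $y$, so the sum is within $O(\delta)+o(1)$ of its integral. As $D\to\infty$, that integral tends to $K(y)$ uniformly in $y$, because $\chi'$ is bounded and $2\psi(D\chi(x))\to1$ on $(0,1)$.

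Take $D$ large and then $\delta$ small. For some $\lambda_1\in(1,1/\kappa)$ and all $1\le u\le U$, we obtain

$$|\Gamma_0(u,u')|\le\lambda_1\Gamma_0(u,u),\qquad\Gamma_0(u,u)=\Theta(u^{-1-\gamma}).$$

**Starter.** It contributes $P(u)\mathbb 1[u'<2]$ to $\Gamma$. The function $P$ is nonnegative, $O(L)$-Lipschitz, $\Theta(L)$ on $[-1,3/2]$, and zero for $u\ge2$. Define

$$\pi(u)=P(u)+\Gamma_0(\bar u,\bar u).$$

This gives (a).

**Chain and passenger.** Chain site $i$ has mass $3L^{-7}\tau_i^{-\gamma}$ and speed $O(1/\tau_i)$. For $i<n$, its residual vanishes after time $\tau_{i+1}$. The chain thus contributes $O(L^{-7}\min\{\bar u,\tau_n\}^{-1-\gamma})$ to $\Gamma$, which is $o(\pi(u))$ by (3). The passenger also contributes $o(\pi(u))$ by (3). This gives (b).

For (c), the starter dominates when $u\le3/2$. For larger $u$, only relay sites with $e^{\delta j}\ge u/2$ matter, and each of their terms is $O(e^{-(2+\gamma)\delta j})$-Lipschitz in both times. The starter term differs from $P(u)$ by $O(1/L)$, and only when $u\le3$.

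For (d), consider time $\tau_i$. Earlier chain sites have residual zero, and site $i$ has residual $-1/18$. The later chain sites and the reserve have residual $1/6$, and together one third of the mass of site $i$. So the chain cancels the reserve exactly at each $\tau_i$ with $0\le i\le n$, and by linearity at all $u\ge1$. Hence

$$S(u)=3P(u)/v+O(L^{-7})\,\mathbb 1[u<1].$$

The bound on the mean holds because the starter carries all but $4L^{-7}$ of the biased mass.

For (e), sum the geometric series of speeds. By convexity, a site's excess loss is at most its mass times its absolute residual times its distance from $F^*$. Summing over the sites with nonzero residual and using (3) gives the loss bound. ∎

### B.2 The Distribution

We use $T$ blocks, and multiply the masses of block $t$ by $W_t$. Set $W_1=L^{-4}$ and

$$V_t=(MW_t)^{1/(2+\gamma)},\qquad U_t=LV_t,\qquad n_t=\max\{n:\tau_n\le V_t/L^2\},$$

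$$(L+4L^{-7})\,W_{t+1}=L^{-7}4^{-n_t}\,W_t.\tag{4}$$

By (4), the reserve of block $t$ has the same mass as all biased sites of block $t+1$ together. For $t<T$, we *identify* the reserve with this union of sites.

Since $4^{-n_t}\ge L^{2\gamma}V_t^{-\gamma}$, we have $MW_{t+1}\ge L^{-8}(MW_t)^{\tilde q}$. As $\tilde q<4/5$, induction and the hypothesis of Theorem 3.2 give

$$MW_t\ge L^{-44}M^{\tilde q^{\,t-1}}\ge L^{16}\qquad(t\le T+1).\tag{5}$$

That hypothesis also gives $T\le L$, so there are $O(L^2)$ sites.

Only block $T$ has a passenger. Its parameters are defined by

$$m=\frac1{LW_T},\qquad(wU_T)^2=L^{-6}W_TU_T^{-\gamma}.$$

Its probability is therefore $1/L$. Every block satisfies (3), since $4^{1/\gamma}<16$.

The sites have total mass $o(1)$. The remaining mass forms the *clock*, where $F^*=0$. A clock point consists of a fair bit $b$ and fair signs $\xi_{t,k}$ for $t\le T$ and $1\le k\le M$, all independent. The base logit is $F_0=0$.

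In round $t$, the non-reserve sites of blocks $1,\dots,t-1$ are *old*. All other points, including the clock, are *live*.

### B.3 The Ideal Steps

Fix constants with

$$\lambda_1<\lambda_3<1/\kappa\le2,\qquad\nu=\sqrt{\frac{1-1/\lambda_3}{1-\kappa}}<1,\qquad\max\{\lambda_1,\nu\lambda_3\}<\lambda_2<\lambda_3.$$

Fix a round $t$ and drop its index. Starting from $u_0=-1$, define

$$p_k=\frac{W\pi(u_k)}\Lambda,\qquad\bar s_0=\rho\lambda_2p_0,\qquad u_1=u_0+\frac{\lambda_2\bar s_0}\Lambda,$$

$$\bar s_k=\rho\lambda_3p_k,\qquad u_{k+1}=u_k+\frac{\bar s_k}\Lambda\qquad(k\ge1).$$

By Lemma B.1(a), the increments are at most $L^{-2}$, and $\bar u_k^{2+\gamma}$ grows by $O(LW)$ per step. So $u_M=O(\sqrt L\,V)<U$.

Let $e_k=\xi_{t,k}\mathbb 1[b\equiv k\bmod2]$ on the clock, and $e_k=0$ elsewhere. Extend $z(u)$ by zero outside block $t$. On the live points, define

$$Z_0=0,\qquad Z_k=z(u_k)+\nu\bar s_ke_k\quad(k\ge1),\qquad\bar h_k=\frac{Z_{k+1}-Z_k}{\bar s_k}.$$

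So step $k$ erases $e_k$ and writes $e_{k+1}$, which makes step $k+1$ attractive. Consecutive $e_k$ have disjoint supports. Hence $|\bar h_k|\le\nu\lambda_3/\lambda_2+o(1)<1$ on the clock. The absolute site values of $\bar h_k$ sum to $O(1/\Lambda)$.

**Lemma B.2.** *We have $\langle\bar h_k\rangle_{Z_k}=(1+o(1))\bar s_k/\rho$. For $j\ne k$, $|\langle\bar h_j\rangle_{Z_k}|$ is at most $(\lambda_1+o(1))p_k$ if $j\ge1$, and at most $(\lambda_2+o(1))p_k$ if $j=0$. The contribution of the sites alone obeys these two upper bounds for all $j$.*

*Proof.* For $j\ge1$, the sites contribute $W/\Lambda$ times the average of $\Gamma(u_k,\cdot)$ over $[u_j,u_{j+1}]$. By Lemma B.1, this has absolute value at most $(\lambda_1+o(1))p_k$, and it equals $(1+o(1))p_k$ when $j\in\{k-1,k\}$.

For $j=0$, the only site that moves is the starter. It contributes $\lambda_2WP(u_k)/\Lambda\in[0,\lambda_2p_k]$, which equals $(\lambda_2+o(1))p_k$ when $k\le1$.

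The clock contributes only when $k\ge1$ and $j\in\{k-1,k\}$. Since $\rho/8=1-\kappa$, its contribution for $j=k$ is

$$\nu\,\psi(\nu\bar s_k)\,\mathbb E[e_k^2]=(1+o(1))\frac{\nu^2\bar s_k}8=(\lambda_3-1+o(1))p_k.$$

For $j=k-1$, it is $-\bar s_k/\bar s_{k-1}$ times this amount, and so lies in $[-2p_k,0]$. Adding the two contributions proves the lemma. ∎

### B.4 The Run

A *cleaner* is a $\{-1,0,1\}$-valued function that vanishes on the clock and agrees on the two points of each site. The family $\mathcal H$ will consist of the constant $1$, the function $F^*/(3\Lambda)$, all cleaners, and the *scripted learners* that the run below uses. Thus $B=3\Lambda$. We construct the run first, and check that it is greedy in Section B.5.

Let $N_\omega$ be the Euclidean norm of $G-F^*$ on the two points of $\omega$. We maintain two invariants.

- **(I)** $F_{t-1}=0$ on the live points of round $t$.
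- **(II)** At all times, $N_\omega\le1/2$ on old biased sites and $N_\omega\le2D$ on old relay sites.

By (I), the correlation of $h\cdot\mathbb 1[F_{t-1}\in I]$ splits into an *old part* and, when $0\in I$, a *live part* that does not depend on $I$. By (II), $F_{t-1}$ is positive at $(\omega,+)$ and negative at $(\omega,-)$ for each old biased site.

Let $c_{\rm old}$ be the largest correlation of a cleaner supported on old sites, times a score interval. In round 1, $c_{\rm old}=0$.

**Lemma B.3.** *(a) Every old point $x$ satisfies $\mathbb P(x)\,|\mu(F^*(x))-\mu(G(x))|\le c_{\rm old}$.*

*(b) Let $t'\le t$. Suppose $h$ has value $y$ on the biased sites, and $0$ on the neutral sites, that are old in round $t'$. Suppose its absolute values on the other old sites sum to $y'$. Then its old part has absolute value at most $2(|y|+y')c_{\rm old}$, for every interval.*

*Proof.* (a) If $F_{t-1}$ separates the two points of the site, then the site's indicator times an interval isolates $x$. Otherwise the site is neutral. In that case every step of this round, as defined below, moves its two points equally, so their residuals agree and the site's indicator suffices.

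(b) Split the interval at zero. On each half, the part of $h$ with value $y$ is $\pm y$ times a cleaner. Apply (a) to the remaining sites. ∎

**The step rule.** Suppose $k$ scripted steps have been made in this round. Let $d_k=Z_{k+1}-G$ on live points and $d_k=0$ on old points. Put $s_k=(\rho\langle d_k\rangle_G)^{1/2}$. Define the next scripted learner $h_k$ as follows.

- On live points, $h_k=d_k/s_k$. Its live part is then $s_k/\rho$.
- On old neutral sites, $h_k=0$.
- On old biased sites, $h_k$ has value $y_k$. Here $y_k$ is the mass-weighted mean of the values of $h_k$ on the live biased sites, rounded toward zero to a multiple of $M^{-3}$.

Let $c_{\rm new}=\max_{I\ni0}\langle h_k\mathbb 1[F_{t-1}\in I]\rangle_G$. Taking $I=\{0\}$ shows that $c_{\rm new}\ge s_k/\rho$.

If $c_{\rm new}\ge c_{\rm old}$, make a *scripted step*: the gradient step along $h_k$ times a maximizing interval. Otherwise make a *cleaning step*: the gradient step along a maximizer for $c_{\rm old}$, chosen to vanish on sites that contribute zero. Cleaning steps leave the live points unchanged, and hence also $h_k$.

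**Lemma B.4.** *For large $\Lambda$, the rule is well defined, and after $k$ scripted steps:*

*(a) $d_k/\bar s_k=\bar h_k+\sum_{j<k}\alpha_{jk}\bar h_j$ with $|\alpha_{jk}|\le(C/\Lambda)^{k-j}$ for a constant $C$, and $|G-Z_k|=O(p_k/\Lambda)$ on live points.*

*(b) $s_k=(1+O(1/\Lambda))\bar s_k$ and $|h_k|\le1$. Both $|y_k|$ and the sum of the absolute values of $h_k$ on live sites are $O(1/\Lambda)$.*

*(c) The next scripted step adds $(1+\zeta_k)d_k$ on live points, where $0\le\zeta_k=O(1/\Lambda)$. If $y_k=0$, then $\zeta_k=0$.*

*Proof.* We use induction on $k$. Part (a) is trivial for $k=0$.

Given (a), Lemma B.2 and the Lipschitz property of $\mu$ yield $\langle d_k\rangle_G=(1+O(1/\Lambda))\bar s_k^2/\rho$. Together with the bounds on $\bar h_j$, this gives (b). Once $\Lambda$ is large enough that $\sum_j|\alpha_{jk}|\le1$ and $s_k\ge\bar s_k/2$, the constant in the bound on $y_k$ does not depend on $C$.

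By Lemma B.3, $c_{\rm new}\le s_k/\rho+2|y_k|c_{\rm old}$. At a scripted step $c_{\rm old}\le c_{\rm new}$, so (c) holds with $1+\zeta_k=\rho c_{\rm new}/s_k$.

After that step, $G-Z_{k+1}=\zeta_kd_k$ on live points, and so $d_{k+1}=\bar s_{k+1}\bar h_{k+1}-\zeta_kd_k$. Since $\bar s_k\le2\bar s_{k+1}$, this gives (a) for $k+1$. ∎

**Lemma B.5.** *The last scripted step $k$ of the round exists and has $u_k\ge2\tau_n$. Just before it, the excess loss is $O(L^3W\tau_n^{-\gamma})$.*

*Proof.* Just before any scripted step $k$, we have $c_{\rm old}\le c_{\rm new}=O(p_k)$. By (II), convexity and Lemma B.3(a), the old points contribute $O(L^2p_k)$ to the excess loss. The live points contribute $O(LW\bar u_k^{-\gamma}+p_k)$, by Lemmas B.1(e) and B.4(a). So the excess loss is $O(L^3W\bar u_k^{-\gamma})$.

This step, and every cleaning step before the next scripted one, has correlation $\Omega(W\bar u_k^{-1-\gamma})$. By (1), the number of such steps with $2^i\le\bar u_k<2^{i+1}$ is $O(L^32^{i(2+\gamma)}/W)$. Summing over $2^i\le2\tau_n$ gives

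$$O(L^3\tau_n^{2+\gamma}/W)=O(M/L).$$

It remains to count the steps before the first scripted one. There are none in round 1. For $t\ge2$, the lemma for round $t-1$ and (4) bound the initial excess loss by $O(L^{11}W_t)$. Each such step gains $\Omega(W_t^2)$. So there are $O(L^{11}/W_t)$ of them, which is $o(M)$ by (5).

These counts total less than $M$, so some scripted step has $u_k\ge2\tau_n$. ∎

**Closing the round.** Let $k$ be the last scripted step. When $u_j\ge\tau_n$, the function $\bar h_j$ vanishes on biased sites. At least $L^2$ such indices precede $k$. By Lemma B.4(a), the mean that defines $y_k$ is $O(2^{-L^2})$, so it rounds to zero. Hence this step lands exactly on $Z_{k+1}$.

Now delete the term in $e_{k+1}$ from $h_k$, which keeps $|h_k|\le1$. No earlier state depends on $\xi_{t,k+1}$, so no correlation up to and including this step changes. Keep the remaining cleaning steps as they were; they involve only old points. The round now ends with $G=z(u_{k+1})$ on the live points. In particular, $G$ vanishes on all points that are live in round $t+1$. Rescaling and clipping fix zero, so (I) holds for that round.

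**Maintaining (II).** The invariant is vacuous in round 1. By Lemma B.5 and $\gamma/(2+\gamma)>1/5$, the excess loss is at most $M^{-1/6}$ from the last step of round 1 onward. The positive point of the first starter has mass $L^{-3}/2$. By Pinsker's inequality, its logit is $v+O(M^{-1/13})$ both before and after each rescaling. Therefore

$$\theta_t=1+O(M^{-1/13}).\tag{6}$$

At the end of its own round, a non-reserve biased site has $N_\omega\le\sqrt2\ln(13/10)<0.38$, and a relay site has $N_\omega\le\sqrt2D$. Four operations act on these sites later.

- *Clipping* does not increase $N_\omega$.
- *Rescaling* adds $O(M^{-1/13})$ per round, by (6).
- *A cleaning step* of size $s=\rho c_{\rm old}$ leaves the site alone, moves one point toward $F^*$, or moves both points in the direction of their summed residual. That sum is $1-\mu(G(\omega,+))-\mu(G(\omega,-))$, whose sign is opposite to that of $G(\omega,+)+G(\omega,-)$. In each case the move has nonpositive inner product with $G-F^*$, so $N_\omega^2$ grows by at most $2s^2$. By (1), the sum of $s^2$ over all cleaning steps is $O(M^{-1/6})$.
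- *A scripted step* does not move old relay sites. It occurs only when $c_{\rm old}=O(LW_t/\Lambda)$. Each old biased point has mass at least $LW_t$ by (4), so its residual is then $O(1/\Lambda)$ by Lemma B.3(a). The step has size $o(1)$. Hence every old biased site has $N_\omega=O(1/\Lambda)<0.38$ afterwards.

Cleaning and rescaling add $o(1)$ in total. So (II) holds throughout, and the same bounds hold for the final output.

### B.5 Every Step Is Greedy

**Lemma B.6.** *For large $\Lambda$ and $M$, the steps above form a run of Algorithm 1 with the family $\mathcal H$.*

*Proof.* Consider a step of round $t$ made after $k$ scripted steps. Suppose first that it is not later than the last scripted step. We show that no weak learner has absolute correlation above $\max\{c_{\rm old},c_{\rm new}\}$.

*Cleaners and the constant.* On each live site the two residuals are opposite. On the clock, the residual is odd under flipping all signs. So the live part is zero, and the old part is at most $c_{\rm old}$ in absolute value.

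*Old parts of the other learners.* By Lemmas B.3(b) and B.4(b), every scripted learner and $F^*/(3\Lambda)$ has old part $O(c_{\rm old}/\Lambda)$ for every interval. With the definition of $c_{\rm new}$, this settles $h_k$ itself.

*Live parts of the other learners.* Call the first scripted learner of a round an *opener*. We claim that each remaining learner has absolute live part at most

$$(\lambda_2+O(1/\Lambda))p_k\ \text{ if it is an opener},\qquad(\lambda_1+O(1/\Lambda))p_k\ \text{ otherwise}.\tag{7}$$

For learners of round $t$, this follows from Lemmas B.2 and B.4. Learners of other rounds are linear in signs that are independent of the current clock residual, so the clock contributes zero. Learners of earlier rounds also vanish on the live sites.

Now take a learner of round $t'>t$, with unrounded mean $\hat y$. The biased sites that are live in round $t'$ all currently have residual $1/6$, and the learner has mean $\hat y$ on them. On all other biased sites its value is $\hat y+O(M^{-3})$. On each live neutral site, either its value or the residual is zero. Since $p_k\ge M^{-2}$, its live part is

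$$\hat y\,W_tS(u_k)+O(p_k/\Lambda).$$

By Lemmas B.1(d) and B.4, $|\hat y|\le(1+O(1/\Lambda))\,v/(3\Lambda)$, with an extra factor $\lambda_2$ for an opener. So (7) follows from the bound on $S$ in Lemma B.1(d). The same calculation applies to $F^*/(3\Lambda)$, with $\hat y=v/(3\Lambda)$.

*Comparison.* If $k\ge1$, then $c_{\rm new}\ge(\lambda_3-O(1/\Lambda))p_k$. If $k=0$, then $c_{\rm new}\ge(\lambda_2-O(1/\Lambda))p_0$. The fixed gaps $\lambda_1<\lambda_2<\lambda_3$ absorb all errors, including the old parts, when $\Lambda$ is large.

The only case left is a later opener when $k=0$. Among the live sites of its own round, an opener is nonzero only on the starter, where its value is

$$\frac{\lambda_2v}{3\Lambda}\sqrt{\pi(-1)/P(-1)}.$$

So all openers have the same mean $\hat y>0$, and a later opener agrees with $h_0$ on the old points. At $k=0$, the live residual is $1/6$ on biased sites and zero elsewhere. Because rounding is toward zero, a later opener's live part lies between $0$ and that of $h_0$. It therefore cannot exceed $\max\{c_{\rm old},c_{\rm new}\}$ in absolute correlation.

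Finally, consider a cleaning step after the last scripted step, again with $k$ scripted steps made. It has $c_{\rm old}>(\lambda_3-O(1/\Lambda))p_k$, because it was selected before the deletion in Section B.4. After the deletion the clock residual is zero. By the last sentence of Lemma B.2, the bound (7) then holds for every scripted learner and for $F^*/(3\Lambda)$. So this step is greedy too. ∎

### B.6 Proofs of the Lower Bounds

**Proof of Theorem 3.2.** By Lemma B.5, the passenger ends with value $z=\theta_Twu$ for some $u\in[U_T/(16L^3),U_T]$. This value is $o(1)$, so it is not clipped. By (5) and (6),

$$z^2=\Omega\big(L^{-12}W_TU_T^{-\gamma}\big)=\Omega\big(L^{-13}(MW_T)^{\tilde q}/M\big)=\Omega\big(L^{-57}M^{-1+\tilde q^T}\big).$$

Every biased point ends with $F_T=0$ or $|F_T|\ge v-1/2$. So $F^*=0$ on the level set $\{F_T=z\}$, which has mass at least $1/(2L)$. Let $g$ indicate the one-point interval $\{\mu(z)\}$. Then $\Delta_{1,g}(f_T)\ge\psi(z)/(2L)$, which gives the second inequality for large $M$. The first follows from Pinsker's inequality. ∎

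**Proof of Corollary 3.3.** The upper bound is the inequality $x_{T_0}\le2$ from Appendix A. For the lower bound, choose $\tilde q$ with $(1-\varepsilon)\ln(1/\tilde q)\le(1-\varepsilon/2)\ln(1/q)$. Then $M^{\tilde q^T}\ge\exp(L^{\varepsilon/2})$, and Theorem 3.2 applies. ∎

**Proof of Theorem 3.4.** Use only block 1 and the clock. Omit the chain and the reserve, but keep $\tau_n$ as a time marker. Add a passenger with $w=1$ and $m=L^{-9}V^{-1-\gamma}/T$. Condition (3) and Lemma B.1 still hold. The passenger's probability $m_0=Wm$ satisfies

$$Mm_0=L^{-9}V/T.$$

Round 1 proceeds as above and leaves the passenger with value at least $2\tau_n$. In later rounds all sites are old and the clock residual is zero. By Lemma B.3(b), every step can then be taken to be a cleaning step. The proofs of (6) and (II) still apply, since $TM^{-1/13}=o(1)$.

We bound the total step size in one later round. Let $\ell$ be the excess loss on the $O(L)$ sites other than the passenger, and write $c=c_{\rm old}$. By (II) and Lemma B.3(a), $\ell=O(Lc)$. A step of size $s=\rho c$ lowers the total loss by at least $sc/2$, and it changes the passenger's loss by at most $sm_0/2$. So the change in $\ell$ is at most $-s(c-m_0)/2$.

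Consider $\Phi=\ln(\ell+Lm_0)$, which stays in an interval of length $O(L)$.

- If $c\ge2m_0$, the step lowers $\Phi$ by $\Omega(s/L)$.
- If $c<2m_0$, then $s\le8m_0$, and the step raises $\Phi$ by at most $4m_0/L$.

Hence the step sizes in one round sum to $O(L^2+Mm_0)$. Over all rounds they sum to $O(TL^2+L^{-9}V)$. This is $o(\tau_n)$, because $\tau_n\ge V/(16L^2)$ and $V\ge(ML^{-4})^{1/3}$.

By (6), all rescalings together change the logits by a factor $1+o(1)$. So both passenger points end with $|F_T|\ge\tau_n$. A neutral point with logit $z$ has excess loss $\ln\cosh(z/2)\ge|z|/2-\ln2$. Therefore

$$\mathcal E(F_T)=\Omega(m_0\tau_n)=\Omega\Big(\frac{V^2}{L^{11}MT}\Big)=\Omega\Big(\frac{M^{-1+\tilde q}}{L^{15}\,T}\Big),$$

which implies the theorem for large $M$. ∎
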